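\documentclass[10pt,twocolumn,final]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\e}{\mathrm{e}}

\title{Greedy Submodular Maximization under a $d$-Dimensional Knapsack
Constraint:\\ A Counterexample and Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint caching and scheduling in cellular networks leads to the
maximization of a non-negative monotone submodular function under $d$
knapsack constraints. The main theorem of Bourtsoulatze and
G\"{u}nd\"{u}z (arXiv:1804.01035) asserts that the better of two greedy
algorithms solves this problem with ratio $\frac12(1-\e^{-1})$ for every
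$d$. This theorem cannot be proved at full strength, because it is false.
For every $d\ge2$, a nine-element instance refutes it for all choices of
the weights in the greedy rule, and larger instances drive the ratio to
zero. We give short proofs of two corrected statements. First, the
original algorithms achieve the ratio $1/(2\sigma+1)$, where $\sigma$ is
the largest quotient of two budget-normalized costs of one element. The
order $1/\sigma$ is tight for $d\ge2$. For $d=1$ the bound is $1/3$, which
proves the asserted guarantee without the usual recursion. Second, the
asserted constant holds for every $d$ once both algorithms are modified.
The modified method runs in polynomial time for fixed $d$. When $d$ is
part of the input, no polynomial-time method has a constant ratio unless
$\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A base station that serves video from a local cache spends several
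resources at once, notably storage and transmission rate. The benefit of
delivering one more camera view, on the other hand, decreases with the
views that a user already holds. Bourtsoulatze and G\"{u}nd\"{u}z
\cite{BG} accordingly model cache-aided multiview streaming as monotone
submodular maximization under a $d$-dimensional knapsack constraint. They
run a uniform cost (UC) greedy algorithm and the weighted cost-benefit
(WCB) greedy algorithm of \cite{Li}. Their main theorem
\cite[Theorem~1]{BG} states that, on any instance of the general problem,
the better output is worth more than $\frac12(1-\e^{-1})\approx0.316$
times the optimum.

For $d=1$ this guarantee is classical \cite{KMN,KG,Leskovec}. The shortest
earlier proof that we know is Wolsey's \cite{Wolsey}, as presented in
\cite[Proposition~7]{BXB}. It solves a recursion for the distance to the
optimum, bounds the solution by an exponential, and balances two estimates
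to obtain about $0.358$. The exact ratio of the two algorithms for $d=1$,
about $0.42944$, was recently found by a computer-assisted analysis
\cite{BXB}.

For fixed $d\ge2$, ratios independent of $d$ are known for other
algorithms. A continuous relaxation with randomized rounding gives
$1-\e^{-1}-\epsilon$ \cite{KST}. A dynamic program, analyzed through a
factor-revealing linear program, gives $\e^{-1}-\epsilon$
deterministically \cite{MSSU}. Azar and Gamzu \cite{AG} obtain
$(1-\epsilon)(1-\e^{-1})$ by multiplicative updates when all costs are
small enough relative to the budgets.

In this paper, we look for the simplest proof of the theorem of \cite{BG}.
\emph{We do not prove it as stated, since it is false for every $d\ge2$}
(Proposition~\ref{prop:counter}). We are not aware of an earlier record of
this fact. One must therefore give up either the constant or the
algorithms, and we treat both choices. Theorem~\ref{th:same} keeps the
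algorithms and bounds their ratio in terms of the imbalance of the costs.
It contains the whole case $d=1$ of the original statement. Its proof
combines two linear inequalities taken at a single iteration, and needs no
recursion, exponential or balancing step. Theorem~\ref{th:all} keeps the
constant for every $d$ and modifies the algorithms, which then run in
polynomial time for fixed $d$. Its proof checks that one quantity never
increases, and needs no relaxation, rounding or linear program.

The two theorems offer short arguments and do not improve the best known
ratios. The first adapts the density-threshold argument of \cite{BV,YXC},
with the threshold read off the greedy run. The second condenses the
analysis of \cite{AG} into one invariant and combines it with the standard
enumeration of large elements \cite{LMNS,KST}.

\section{System Model}
\label{sec:model}

\subsection{Problem formulation}

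Let $\cW$ be a set of $n$ elements, and let
$g:2^{\cW}\to\mathbb{R}_{\ge0}$ be given by a value oracle. We write
$\cZ\cup w$ for $\cZ\cup\{w\}$ and define the gain
$g(w\mid\cZ)\triangleq g(\cZ\cup w)-g(\cZ)$. The function $g$ is monotone
and submodular, that is,
\[
g(w\mid\cZ_1)\ge g(w\mid\cZ_2)\ge0
\quad\text{for }\cZ_1\subseteq\cZ_2,\ w\notin\cZ_2 .
\]
We use two standard consequences, derived in the Appendix. For all
$\cA,\cZ\subseteq\cW$,
\begin{align}
g(\cA)&\le g(\cZ)+\sum_{w\in\cA\setminus\cZ}g(w\mid\cZ),
\label{eq:gains}\\
g(\cA\cup\cZ)&\le g(\cA)+g(\cZ).
\label{eq:subadd}
\end{align}

Resource $j\in\{1,\dots,d\}$ has a budget $H_j>0$, and element $w$ consumes
an amount $h_j(w)>0$ of it. All costs in this paper are extended to sets by
summation. A set $\cZ$ is \emph{feasible} if $h_j(\cZ)\le H_j$ for all $j$.
Let $\cZ_{OPT}$ be a feasible set of maximum value, and assume that
$\OPT\triangleq g(\cZ_{OPT})>0$. The conditions $g\ge0$ and $\OPT>0$ are
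implicit in \cite{BG}, which uses \eqref{eq:subadd} and asserts a strict
inequality.

\subsection{Greedy algorithms}

Both algorithms of \cite{BG} start from $\cZ=\emptyset$. In each iteration
they examine an element of highest score among those not yet examined, with
ties broken arbitrarily. The element is added to $\cZ$ if the result is
feasible, and is rejected permanently otherwise. The UC score is
$g(w\mid\cZ)$. The WCB score is
\begin{equation}
\sum_{j=1}^d\lambda_j\frac{g(w\mid\cZ)}{h_j(w)},
\label{eq:score}
\end{equation}
where the weights $\lambda_j\ge0$ sum to one. We denote the outputs by
$\cZ_{UC}$ and $\cZ_{WCB}$, and the more valuable one by $\cZ^*$. The
assertion of \cite[Theorem~1]{BG} is
\begin{equation}
g(\cZ^*)>\tfrac12(1-\e^{-1})\,\OPT=\frac{\OPT}{3.1639\ldots}.
\label{eq:claim}
\end{equation}

Dividing $h_j$ and $H_j$ by $H_j$, and choosing new weights proportional to
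$\lambda_j/H_j$, multiplies all WCB scores by the same positive number.
Moreover, an element that is infeasible on its own never affects $\cZ$ and
may be deleted. \emph{From now on, all budgets equal $1$ and all singletons
are feasible.} In these units, the \emph{imbalance} of an instance is
\[
\sigma\triangleq\max_{w\in\cW}\ \max_{i,j}\ \frac{h_i(w)}{h_j(w)}.
\]
In particular, $\sigma=1$ when $d=1$.

\section{Limits of Approximation}
\label{sec:limits}

\subsection{Counterexample}

The score \eqref{eq:score} is high whenever an element is cheap in one
heavily weighted resource, even if it exhausts another. The following
instance exploits this.

\begin{proposition}
\label{prop:counter}
For all integers $d\ge2$ and $m\ge2$, there is an instance with $m+2$
elements, additive $g$ and $\sigma=m$ such that, for all weights and all
ways of breaking ties,
\[
g(\cZ_{UC})=g(\cZ_{WCB})=2,\qquad \OPT=m .
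\]
\end{proposition}

\begin{proof}
Take $m$ ordinary elements of value $1$ and two elements $a_1,a_2$ of value
$2$. Set $h_1(a_1)=h_2(a_2)=1$, and let every other cost be $1/m$. The
feasible sets are $\{a_1\}$, $\{a_2\}$ and all sets of ordinary elements.
Hence $\OPT=m$.

The UC algorithm begins with $a_1$ or $a_2$. So does the WCB algorithm.
Indeed, an ordinary element has score $m$, while $\lambda_j\le\frac12$ for
some $j\in\{1,2\}$, and this $a_j$ has score
\[
2\big(\lambda_j+(1-\lambda_j)m\big)\ge m+1 .
\]
After this first choice, no other element fits.
\end{proof}

For $m=7$ the ratio is $2/7<0.286$, which contradicts \eqref{eq:claim}. As
$m$ grows, the ratio tends to zero. The example also refutes
\cite[Corollary~1]{BG} on separable constraints, since that setting reduces
to the present one when each group consists of one constraint.

The proof in \cite[Appendix~C]{BG} fails at the steps marked (e) and (f).
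Let $G_i$ be $\OPT$ minus the value of the first $i$ elements
$w_1,\dots,w_i$ chosen by WCB. Those steps start from a bound
$G_i<(1-x)G_{i-1}$ and replace $x$ by the larger number $\sum_jh_j(w_i)$.
For $G_{i-1}>0$ this strengthens the bound, so it is not a valid deduction.
In our example $\sum_jh_j(w_1)>1$, so the new bound would give $G_1<0$,
whereas $G_1=m-2$.

\subsection{Complexity}

When $d$ is unrestricted, no other efficient algorithm can restore
\eqref{eq:claim} unless $\mathrm{P}=\mathrm{NP}$. This follows from the
standard encoding of independent sets as packings (see, e.g., \cite{MSSU}),
which we adjust to have positive costs. We use Zuckerman's theorem
\cite{Zuckerman}: for every $\eta>0$, it is NP-hard to approximate a
maximum independent set of an $n$-vertex graph within a factor
$n^{1-\eta}$.

\begin{proposition}
\label{prop:hard}
Let $C>0$ and $0<\epsilon\le1$. Unless $\mathrm{P}=\mathrm{NP}$, no
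polynomial-time algorithm achieves the ratio $C\sigma^{\epsilon-1}$ on all
instances with additive $g$ and with $d$ part of the input. In particular,
none achieves a constant ratio.
\end{proposition}

\begin{proof}
Let $\cW$ be the vertex set of a graph with $n$ vertices and at least one
edge, and let $g(\cZ)=|\cZ|$. Introduce one resource per edge, in which the
two endpoints cost $(n+1)/(2n)$ each and every other vertex costs $1/(2n)$.
A set exceeds this budget exactly when it contains both endpoints. Thus the
feasible sets are the independent sets. Since $\sigma\le n+1$, we have
$C\sigma^{\epsilon-1}\ge n^{\epsilon/2-1}$ for large $n$, and Zuckerman's
theorem applies with $\eta=\epsilon/2$.
\end{proof}

\section{Approximation Ratios}
\label{sec:ratio}

We now prove the two corrected statements. Both rely on the following
familiar observation.

\begin{lemma}
\label{lem:density}
Let $c$ be a positive cost function with $c(\cA)\le1$, and let $\rho\ge0$.
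If $g(w\mid\cZ)\le\rho\,c(w)$ for all $w\in\cA\setminus\cZ$, then
$g(\cA)\le g(\cZ)+\rho$.
\end{lemma}

\begin{proof}
The sum in \eqref{eq:gains} is at most $\rho\,c(\cA)\le\rho$.
\end{proof}

\subsection{The original algorithms}

The WCB score equals $g(w\mid\cZ)/c(w)$, where
$c(w)\triangleq\big(\sum_j\lambda_j/h_j(w)\big)^{-1}$ is a weighted
harmonic mean. This mean lies between the minimum and the weighted
arithmetic mean, so
$h_i(w)/\sigma\le c(w)\le\sum_j\lambda_jh_j(w)$ for every $i$. Summing over
$w\in\cZ$ gives
\begin{equation}
\begin{aligned}
c(\cZ)&\le1 &&\text{if $\cZ$ is feasible},\\
c(\cZ)&>1/\sigma &&\text{if $\cZ$ is infeasible}.
\end{aligned}
\label{eq:cost}
\end{equation}
For $d=1$ we have $c=h_1$, and \eqref{eq:cost} is just the definition of
feasibility.

\begin{theorem}
\label{th:same}
For every $d\ge1$, all weights and all ways of breaking ties,
\[
g(\cZ^*)\ge\frac{\OPT}{2\sigma+1}.
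\]
In particular, \eqref{eq:claim} holds whenever $\sigma\le1.08$, and the
ratio is at least $1/3$ when $d=1$.
\end{theorem}

\begin{proof}
If WCB rejects nothing, it returns $\cW$, which is optimal. Otherwise, let
$w$ be the first rejected element, $\cS$ the current set at that iteration,
and $\rho$ the score of $w$. No element outside $\cS$ has a higher score,
so Lemma~\ref{lem:density} and \eqref{eq:cost} give
\begin{equation}
\OPT\le g(\cS)+\rho .
\label{eq:upper}
\end{equation}
By submodularity, the score of $w$ was at least $\rho$ in all earlier
iterations. Hence each element of $\cS\cup w$ had score at least $\rho$
when it was examined. Adding up the gains, we obtain
\begin{equation}
g(\cS\cup w)\ge\rho\,c(\cS\cup w)\ge\rho/\sigma .
\label{eq:lower}
\end{equation}
Now $g(\cS)\le g(\cZ^*)$ because $\cS\subseteq\cZ_{WCB}$, and
$g(\{w\})\le g(\cZ^*)$ because UC begins with a most valuable singleton. By
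\eqref{eq:upper}, \eqref{eq:lower} and \eqref{eq:subadd},
\[
\OPT\le g(\cS)+\sigma g(\cS\cup w)\le(2\sigma+1)\,g(\cZ^*).\qedhere
\]
\end{proof}

For every $d\ge2$ and integer $\sigma\ge2$, Theorem~\ref{th:same} and
Proposition~\ref{prop:counter} place the worst-case ratio of the original
algorithms between $1/(2\sigma+1)$ and $2/\sigma$.

\subsection{The modified algorithms}

To recover the constant on all instances, we make two changes. The proof
above uses UC only to find a best singleton, and we replace UC by a search
for the best set of large elements. We also replace the fixed harmonic mean
in WCB by an arithmetic mean whose weights grow as the resources are
consumed, as in \cite{AG}.

Let $q\triangleq\lceil10\log_2(2d)\rceil$. Call $w$ \emph{small} if
$h_j(w)\le1/q$ for all $j$, and \emph{large} otherwise. The procedure is
given in Algorithm~\ref{algo:modified}. Here we may allow zero costs,
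provided that each element has at least one positive cost. The separable
constraints of \cite{BG} are therefore included.

\begin{algorithm}[t]
\caption{Enumeration and adaptive cost-benefit greedy}
\label{algo:modified}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cW$, oracle for $g$, costs $h_1,\dots,h_d$
\STATE $\cZ_L\leftarrow$ a most valuable feasible set of large elements
\STATE $\cZ\leftarrow\emptyset$; $\mu_j\leftarrow1$ for all $j$
\WHILE{some small element lies outside $\cZ$, and $h_j(\cZ)\le1-1/q$ for
all $j$}
\STATE $c\leftarrow\big(\sum_j\mu_jh_j\big)/\sum_j\mu_j$
\STATE choose a small $w\notin\cZ$ maximizing $g(w\mid\cZ)/c(w)$
\STATE $\cZ\leftarrow\cZ\cup w$
\STATE $\mu_j\leftarrow\mu_j\,(1+q\,h_j(w))$ for all $j$
\ENDWHILE
\STATE \textbf{Output:} $\hat{\cZ}$, the more valuable of $\cZ_L$ and $\cZ$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:all}
For every $d\ge1$, Algorithm~\ref{algo:modified} uses
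$(n+1)^{O(d\log(2d))}$ oracle calls and arithmetic operations, and returns
a feasible set $\hat{\cZ}$ with
\[
g(\hat{\cZ})\ge\frac{\OPT}{3.16}>\tfrac12(1-\e^{-1})\,\OPT .
\]
\end{theorem}

\begin{proof}
A large element contributes more than $1/q$ to $\sum_jh_j$, which is at
most $d$ on a feasible set. Line~2 thus needs to inspect only sets of fewer
than $dq$ elements. The loop has at most $n$ iterations, and its condition
keeps $\cZ$ feasible. It remains to prove the ratio.

Let $\cA$ be the set of small elements of $\cZ_{OPT}$, and put
\[
G\triangleq\max\{g(\cA)-g(\cZ),0\},\qquad\Phi\triangleq\sum_j\mu_j .
\]
We claim that $G^q\Phi$ never increases. Suppose that an iteration chooses
$w$, and let $p=c(w)$. Since $c$ is a convex combination of the $h_j$, we
have $c(\cA)\le1$. Lemma~\ref{lem:density} with $\rho=g(w\mid\cZ)/p$ gives
$g(w\mid\cZ)\ge pG$. As $p\le1$, the new values satisfy
\[
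G'\le(1-p)G\le\e^{-p}G,\quad
\Phi'=(1+qp)\Phi\le\e^{qp}\Phi ,
\]
which proves the claim. Hence $G^q\Phi\le d\,g(\cA)^q$ throughout.

When the loop ends, either $\cA\subseteq\cZ$ and $G=0$, or
$h_j(\cZ)>1-1/q$ for some $j$. In the second case, the inequality
$1+x\ge2^x$ on $[0,1]$ gives
\[
\Phi\ge\mu_j=\prod_{w\in\cZ}\big(1+q\,h_j(w)\big)
\ge2^{q\,h_j(\cZ)}>2^{q-1}.
\]
Since $(2d)^{1/q}\le2^{1/10}<1.072$, in both cases
\[
G\le\tfrac12(2d)^{1/q}g(\cA)\le0.536\,g(\cA).
\]
Thus $g(\cZ)\ge0.464\,g(\cA)$. Finally, $\cZ_{OPT}\setminus\cA$ is a
feasible set of large elements, so \eqref{eq:subadd} yields
\[
\OPT\le g(\cZ_L)+\frac{g(\cZ)}{0.464}\le3.16\,g(\hat{\cZ}).\qedhere
\]
\end{proof}

Some growth of the exponent with $d$ is unavoidable under the Gap
Exponential Time Hypothesis. Under that hypothesis, any fixed ratio
requires a running time with exponent $\Omega(\sqrt d)$, even for additive
$g$ \cite[Theorem~1.4]{DKM}.

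\section{Conclusions and Future Work}

We have shown that the guarantee of \cite[Theorem~1]{BG} holds for all
instances of dimension $d$ if and only if $d=1$, where it follows from
\eqref{eq:upper} and \eqref{eq:lower}. In higher dimensions the original
algorithms have a worst-case ratio of order $1/\sigma$.
Algorithm~\ref{algo:modified} recovers the asserted constant, in polynomial
time for fixed $d$.

The hardness result, the submodularity of the streaming objective and the
simulations in \cite{BG} do not depend on the refuted theorem. The
approximation guarantee for the streaming problem does. Our counterexample
concerns the general problem, and we have not determined the ratio of UC
and WCB on streaming instances. In those instances $d$ grows with the
numbers of base stations, views and segments, so the enumeration in
Algorithm~\ref{algo:modified} is impractical. However, each element there
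takes part in at most three constraints. Using this sparsity in an equally
short greedy analysis is a natural next step.

\appendix[Submodular Functions]

For completeness, we derive the standard inequalities \eqref{eq:gains} and
\eqref{eq:subadd} \cite{NWF}. Write
$\cA\setminus\cZ=\{w_1,\dots,w_k\}$ and $\cA_i=\{w_1,\dots,w_i\}$, with
$\cA_0=\emptyset$. Then
\[
g(\cA\cup\cZ)=g(\cZ)+\sum_{i=1}^kg(w_i\mid\cZ\cup\cA_{i-1}).
\]
The $i$th term is at most $g(w_i\mid\cZ)$, and
$g(\cA)\le g(\cA\cup\cZ)$, which gives \eqref{eq:gains}. The $i$th term is
also at most $g(w_i\mid\cA_{i-1})$. These bounds sum to
$g(\cA\setminus\cZ)-g(\emptyset)\le g(\cA)$, which gives
\eqref{eq:subadd}.

\end{document}
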